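# Inertia Thresholds of Alternating Inertial and Overrelaxed Algorithms for Distributed Generalized Nash Equilibrium Seeking in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how much inertia and overrelaxation a distributed generalized Nash equilibrium (GNE) seeking algorithm tolerates under partial-decision information. The games have a strongly monotone, Lipschitz pseudo-gradient and affine coupling constraints satisfying Slater's condition. The graph is undirected and connected, and the consensus gain exceeds an explicit bound. Feng, Xu and Cao proved convergence for alternating inertia $\rho<1/2$ and alternating overrelaxation $\eta=1+\rho<3/2$; for the related proximal-point method the known range is $\rho\le1$. We prove that their two algorithms converge, with sufficiently small fixed step-sizes, for every $\rho<2$. More generally, let the extrapolation be applied once every $p\ge2$ iterations. The margin in the step-size rule can be chosen independently of the coupling constraints if and only if $\rho\le\sqrt p$. For $\sqrt p<\rho<p$, a margin quadratic in the norm of the constraint matrix suffices, and this order is necessary. For $\rho>p$, convergence can fail however small the step-sizes are. The value $\rho=p$ is left open.

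**Keywords:** generalized Nash equilibrium; distributed algorithm; partial decision; alternating inertia; overrelaxation

## 1. Introduction

Self-interested agents that share a limited resource are naturally modeled by a game with coupling constraints, whose standard solution concept is the generalized Nash equilibrium (GNE) [1]. In a large network, a player usually hears from a few neighbors only, although its cost depends on everyone. It must then estimate the other decisions while updating its own. This is the *partial-decision* information setting.

For strongly monotone games with affine coupling constraints, Pavel [2] gave a fixed-step projected pseudo-gradient algorithm in this setting. Bianchi, Belgioioso and Grammatico [3] obtained larger step-sizes by solving a local proximal subproblem at each iteration. Nonlinear coupling constraints have recently been treated in [4,5].

Such iterations can be accelerated cheaply by extrapolating at every second step, an idea of Mu and Peng [6]. Iutzeler and Hendrickx ([7], Lemma 6) analyzed it for $\alpha$-averaged operators and inertial parameters $\rho\le(1-\alpha)/\alpha$. For a resolvent this gives $\rho\le1$, the range available in [3], and a forward step lowers the bound. Feng, Xu and Cao [8] applied the idea to the algorithm of [2]. They proved convergence for alternating inertia $\rho<1/2$ and alternating overrelaxation $\eta<3/2$. To our knowledge, no global guarantee with a fixed $\rho>1$ is known for these GNE algorithms.

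Larger extrapolations have been studied for other problems. They appear in [7] for affine maps with real spectrum and in a scheme with restarts. In convex minimization, alternating inertia in $[0,1]$ decreases the objective [9], long relaxation steps can accelerate the proximal point method [10], and terminal or periodic extrapolation can improve gradient descent [11,12]. A game has no common objective, however, and its primal-dual dynamics rotate. Under partial-decision information its extended pseudo-gradient is in general not even monotone.

In this paper we keep the algorithms of [8] and allow the extrapolation to occur once every $p\ge2$ iterations, so that [8] is the case $p=2$. The step-sizes are governed by one number $\delta$, which we call the *margin*; see (4). Under Assumptions 1–3 and the gain condition $c>c_0$ below, and with $\eta=1+\rho$, the results are as follows.

| Range | For $p=2$ | Result |
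|---|---|---|
| $\rho\le\sqrt p$ | $\rho\le\sqrt2$ | Convergence, with $\delta$ independent of the constraints |
| $\sqrt p<\rho<p$ | $\sqrt2<\rho<2$ | Convergence, with $\delta$ quadratic in the norm of the constraint matrix; this order is necessary |
| $\rho>p$ | $\rho>2$ | For some game, no $\delta$ guarantees convergence |

For $p=2$, the step-sizes used in the proof of [8] already permit $\rho\le1.29$. For fixed $\rho<\sqrt2$, a much smaller margin suffices (Remark 1). The analysis treats a whole period at once, because a single step with $\rho>1$ may move away from the equilibrium.

Section 2 collects background material and Section 3 states the game. Section 4 presents the algorithms and proves their convergence. Section 5 gives the counterexamples, and Section 6 concludes.

**Notations:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. We write $\mathrm{col}$ for stacking, $\mathrm{diag}$ for block diagonal matrices, $\otimes$ for the Kronecker product and $\mathbf 1_N$ for the all-ones vector.

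## 2. Preliminary

### 2.1. Operator Theory

We use the following standard facts [15]. Let $\mathcal C$ be nonempty, closed and convex. Its normal cone at $v\in\mathcal C$ is $N_{\mathcal C}(v)=\{y:\langle y,v'-v\rangle\le0\ \forall v'\in\mathcal C\}$, and it is empty for $v\notin\mathcal C$. The operator $N_{\mathcal C}$ is monotone. The projection $P_{\mathcal C}$ is nonexpansive, and $v=P_{\mathcal C}(u)$ if and only if $u-v\in N_{\mathcal C}(v)$.

A non-negative sequence $\{E_j\}$ converges if $E_j\le E_{j-1}+\epsilon_j$ with $\epsilon_j\ge0$ and $\sum_j\epsilon_j<\infty$.

### 2.2. Graph Theory

The players $\mathcal N=\{1,\dots,N\}$, $N\ge2$, communicate over an undirected graph $\mathcal G$ with weights $w_{ij}=w_{ji}\ge0$, which are positive exactly on the edges. Let $d_i=\sum_jw_{ij}$ and $d^*=\max_id_i$, and let $L$ be the Laplacian. If $\mathcal G$ is connected, then $\ker L$ is spanned by $\mathbf 1_N$, and the other eigenvalues satisfy $0<s_2\le\dots\le s_N\le2d^*$.

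## 3. Game Formulation

Player $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$. It has a cost $J_i:\mathbb R^n\to\mathbb R$, where $n=\sum_in_i$, and private data $A_i\in\mathbb R^{m\times n_i}$, $b_i\in\mathbb R^m$. Put $\Omega=\prod_i\Omega_i$, $A=[A_1,\dots,A_N]$, $b=\sum_ib_i$ and $K=\{x\in\Omega:Ax\le b\}$. The game is

$$\forall i\in\mathcal N:\quad\min_{x_i}J_i(x_i,x_{-i})\quad\text{s.t. }(x_i,x_{-i})\in K.\tag{1}$$

Its pseudo-gradient is $F(x)=\mathrm{col}(\nabla_{x_i}J_i(x))_{i\in\mathcal N}$.

**Definition 1.** A *variational GNE* (v-GNE) of (1) is a point $x^*\in K$ such that $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$.

**Assumption 1.** *Each $J_i$ is convex and continuously differentiable in $x_i$. Each $\Omega_i$ is closed and convex. The set $K$ is nonempty and satisfies Slater's constraint qualification.*

**Assumption 2.** *$F$ is $\mu$-strongly monotone and $\theta_0$-Lipschitz continuous on $\mathbb R^n$, with $\mu>0$.*

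Under these assumptions there is a unique v-GNE $x^*$ ([16], Theorem 2.3.3). By ([1], Theorem 4.8), it is characterized by the existence of $\lambda^*$ with

$$0\in F(x^*)+A^\top\lambda^*+N_\Omega(x^*),\qquad0\in b-Ax^*+N_{\mathbb R^m_+}(\lambda^*).\tag{2}$$

## 4. Alternating Distributed v-GNE Algorithms

Player $i$ stores a multiplier $\lambda_i\in\mathbb R^m$, an auxiliary variable $z_i\in\mathbb R^m$ and a vector $\mathbf x_i=\mathrm{col}(\mathbf x_i^j)_{j\in\mathcal N}\in\mathbb R^n$. Here $\mathbf x_i^i=x_i$ is its own decision, and the remaining part $\mathbf x_i^{-i}$ estimates the other decisions.

**Assumption 3.** *The graph $\mathcal G$ is undirected and connected.*

Let $\varpi=\mathrm{col}(\mathbf x,\mathbf z,\boldsymbol\lambda)$ stack all variables. For any vector $w$ of this size, $w^x$ denotes its first block. The extended pseudo-gradient is $\mathbf F(\mathbf x)=\mathrm{col}(\nabla_{x_i}J_i(\mathbf x_i))_{i\in\mathcal N}$. Its $i$-th block is $\theta_0$-Lipschitz and depends only on $\mathbf x_i$, so $\mathbf F$ is $\theta_0$-Lipschitz. We fix any Lipschitz constant $\theta\in[\mu,\theta_0]$ of $\mathbf F$.

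The basic step $T:\varpi\mapsto\varpi^+$, taken from [2], is

$$\begin{aligned}
x_i^+&=P_{\Omega_i}\Big(x_i-\tau_i\big(\nabla_{x_i}J_i(\mathbf x_i)+A_i^\top\lambda_i+c\textstyle\sum_jw_{ij}(x_i-\mathbf x_j^i)\big)\Big),\\
(\mathbf x_i^{-i})^+&=\mathbf x_i^{-i}-\tau_ic\textstyle\sum_jw_{ij}(\mathbf x_i^{-i}-\mathbf x_j^{-i}),\\
z_i^+&=z_i+\nu_i\textstyle\sum_jw_{ij}(\lambda_i-\lambda_j),\\
\lambda_i^+&=P_{\mathbb R^m_+}\Big(\lambda_i+\sigma_i\big(A_i(2x_i^+-x_i)-b_i-\textstyle\sum_jw_{ij}[2(z_i^+-z_j^+)-(z_i-z_j)+\lambda_i-\lambda_j]\big)\Big).
\end{aligned}\tag{3}$$

Here $c>0$ is the consensus gain. The map $T$ is defined and continuous on the whole space. As in [2,8], the step-sizes satisfy

$$0<\tau_i\le\frac1{\|A_i^\top\|_\infty+\delta},\qquad0<\nu_i\le\frac1{2d_i+\delta},\qquad0<\sigma_i\le\frac1{\|A_i\|_\infty+2d_i+\delta}.\tag{4}$$

### 4.1. Alternating Inertial Distributed v-GNE Seeking Algorithm

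Fix an integer $p\ge2$. For $p=2$, the following is Algorithm 1 of [8].

> **Algorithm 1.** Inertial v-GNE seeking with period $p$.
>
> *Initialization:* $x_{i,0}\in\Omega_i$ and $\lambda_{i,0}\in\mathbb R^m_+$; the other variables are arbitrary.
>
> *Acceleration:* $\tilde\varpi_k=\varpi_k+\rho(\varpi_k-\varpi_{k-1})$ if $p$ divides $k+1$, and $\tilde\varpi_k=\varpi_k$ otherwise.
>
> *Update:* $\varpi_{k+1}=T\tilde\varpi_k$.

Let $\mathcal R$ be the selection matrix with $\mathcal R\mathbf x=\mathrm{col}(x_i)_{i\in\mathcal N}$. Put $\mathbf A=\mathrm{diag}(A_i)$, $\mathbf b=\mathrm{col}(b_i)$, $\mathbf L_x=L\otimes I_n$ and $\mathbf L_\lambda=L\otimes I_m$. With $\boldsymbol\tau,\boldsymbol\nu,\boldsymbol\sigma$ denoting the diagonal step-size matrices, define

$$\Phi=\begin{bmatrix}\boldsymbol\tau^{-1}&0&-\mathcal R^\top\mathbf A^\top\\0&\boldsymbol\nu^{-1}&\mathbf L_\lambda\\-\mathbf A\mathcal R&\mathbf L_\lambda&\boldsymbol\sigma^{-1}\end{bmatrix},\qquad\Gamma=\begin{bmatrix}0&0&0\\0&0&-\mathbf L_\lambda\\-\mathbf A\mathcal R&0&0\end{bmatrix},$$

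$$S=\Gamma-\Gamma^\top,\qquad Q=\mathrm{diag}(c\mathbf L_x,0,\mathbf L_\lambda),\qquad M=\Phi-Q.$$

Also let $\mathfrak F\varpi=\mathrm{col}(\mathcal R^\top\mathbf F(\mathbf x),0,0)$, $\hat b=\mathrm{col}(0,0,\mathbf b)$ and $\mathcal C=\{\varpi:\mathcal R\mathbf x\in\Omega,\ \boldsymbol\lambda\ge0\}$. Writing the projections in (3) with normal cones gives

$$v=Tu\iff M(u-v)-\mathfrak Fu-(Q+S)v-\hat b\in N_{\mathcal C}(v).\tag{5}$$

This is the form in ([2], Lemma 2), with the linear term $Q$ moved into the metric. That device is known; see, for example, [13].

Put $u_k=\tilde\varpi_k$. An inertial iteration is always preceded by a plain one, so Algorithm 1 becomes

$$v_k=Tu_k,\qquad g_k=u_k-v_k,\qquad u_{k+1}=v_k-r_kg_k,\tag{6}$$

where $r_k=\rho$ at the indices $k_j=k_0+jp$, $j\ge0$, and $r_k=0$ otherwise. Here $k_0=p-2$ and $v_k=\varpi_{k+1}$. This link between alternating inertia and relaxation was noted in [7]. The analysis below is valid for (6) with any $k_0\ge0$.

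**Lemma 1** (cf. [2], Theorem 1). *Under Assumptions 1–3, $T$ has a fixed point. Every fixed point has the form $\varpi^*=\mathrm{col}(\mathbf 1_N\otimes x^*,\mathbf z^*,\mathbf 1_N\otimes\lambda^*)$, where $(x^*,\lambda^*)$ satisfies (2).*

**Proof.** Take $u=v$ in (5). The second row gives $\boldsymbol\lambda=\mathbf 1_N\otimes\lambda^*$. The first row reads $\mathcal R^\top y+c\mathbf L_x\mathbf x=0$ for some $y\in\mathbf F(\mathbf x)+A^\top\lambda^*+N_\Omega(\mathcal R\mathbf x)$. Multiplying by $\mathbf 1_N^\top\otimes I_n$ gives $y=0$. Hence $\mathbf x$ is a consensus vector and the first condition in (2) holds. Summing the third row over the players gives the second condition.

Conversely, let (2) hold. The blocks of $\mathbf Ax^*-\mathbf b-\frac1N\mathbf 1_N\otimes(Ax^*-b)$ sum to zero, so this vector equals $\mathbf L_\lambda\mathbf z^*$ for some $\mathbf z^*$. This choice gives a fixed point. $\square$

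From now on, Assumptions 1–3 hold and $c>c_0$, where

$$c_0=\frac{(\theta+\theta_0)^2}{4\mu s_2},\qquad\mu_c=\mu\Big(1-\frac{c_0}c\Big),\qquad H=s_N+\frac{\|\mathbf A\|^2+9\theta_0^2}{\mu_c}.\tag{7}$$

The gain required in [2,8] is $c>c_{\min}=c_0+\theta/s_2$. For a fixed point $\varpi^*$ and $f=\varpi-\varpi^*$, define the dissipation

$$D(\varpi)=\langle Qf,f\rangle+\langle\mathfrak F\varpi-\mathfrak F\varpi^*,f\rangle.$$

By Lemma 1, it does not depend on the choice of $\varpi^*$. The next lemma is a variant of the restricted monotonicity estimate in ([2], Lemma 3).

**Lemma 2.** *For every $\varpi$,*

$$D(\varpi)\ge\mu_c\|\mathcal R\mathbf x-x^*\|^2+\langle\mathbf L_\lambda\boldsymbol\lambda,\boldsymbol\lambda\rangle,\tag{8}$$

$$\|f^x\|^2\le\frac{5N}{\mu_c}D(\varpi),\qquad\|\Gamma f\|^2+\|\mathfrak F\varpi-\mathfrak F\varpi^*\|^2\le H\,D(\varpi).\tag{9}$$

**Proof.** Let $\bar x$ be the mean of the $\mathbf x_i$. Put $\xi=\|\mathbf x-\mathbf 1_N\otimes\bar x\|$, $t=(\theta+\theta_0)\xi$ and $y=\|\mathcal R\mathbf x-x^*\|$. Since $\|\mathcal R\mathbf x-\bar x\|\le\xi$, comparison with $F(\bar x)$ gives $\|\mathbf F(\mathbf x)-F(\mathcal R\mathbf x)\|\le t$. Therefore

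$$D-\langle\mathbf L_\lambda\boldsymbol\lambda,\boldsymbol\lambda\rangle\ge\mu y^2-ty+cs_2\xi^2=\mu y^2-ty+\frac{c}{4\mu c_0}t^2.$$

Minimizing over $t$ proves (8). Minimizing over $y$ gives $D\ge\mu_ct^2/(4\mu^2)$.

Thus $y\le\sqrt{D/\mu_c}$, $t\le2\mu\sqrt{D/\mu_c}$ and $\xi\le\sqrt{D/\mu_c}$. Now (9) follows from

$$\|f^x\|^2\le N(y+\xi)^2+\xi^2,\qquad\|\mathfrak F\varpi-\mathfrak F\varpi^*\|\le\theta_0y+t,\qquad\|\Gamma f\|^2\le s_N\langle\mathbf L_\lambda\boldsymbol\lambda,\boldsymbol\lambda\rangle+\|\mathbf A\|^2y^2.\quad\square$$

Suppose that (4) holds with $\delta>\max\{c,1\}s_N$, and put $\gamma=\delta-cs_N$. Gershgorin's theorem gives $\Phi\succeq\delta I$, so

$$M\succeq\mathrm{diag}(\gamma I,\ \delta I,\ (\delta-s_N)I)\succ0.$$

We write $(w,w')=\langle Mw,w'\rangle$ and $|w|=\sqrt{(w,w)}$. In particular, $\|w^x\|\le|w|/\sqrt\gamma$. Let $D_k=D(v_k)$ and $f_k=v_k-\varpi^*$. Let $\varepsilon$ be any number with $\varepsilon\ge\theta^2/(\mu_c\gamma)$. Since $\theta\ge\mu_c$, we also have $\varepsilon\ge\theta/\gamma$.

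**Lemma 3.** *The iterates (6) satisfy, for all $k,k'$,*

$$(g_k-g_{k'},v_k-v_{k'})\ge-\theta\|u_k^x-u_{k'}^x\|\,\|v_k^x-v_{k'}^x\|,\tag{10}$$

$$|u_{k+1}-\varpi^*|^2\le|u_k-\varpi^*|^2-(1-r_k^2)|g_k|^2-(1+r_k)\Big(D_k-\frac{\theta^2}{\mu_c}\|g_k^x\|^2\Big).\tag{11}$$

*If $r_k=0$, then also*

$$|g_{k+1}|\le(1+\varepsilon)|g_k|,\qquad|g_k|^2-|g_{k+1}|^2\ge|g_k-g_{k+1}|^2-2\theta\|g_k^x\|\,\|g_{k+1}^x\|.\tag{12}$$

**Proof.** Inequality (10) follows from (5), because $N_{\mathcal C}+Q+S$ is monotone and $\mathbf F$ is $\theta$-Lipschitz.

Comparing (5) at $u_k$ and at $\varpi^*$, and using (8), we obtain

$$2(g_k,f_k)\ge2D_k-2\theta\|g_k^x\|\,\|\mathcal Rf_k^x\|\ge D_k-\frac{\theta^2}{\mu_c}\|g_k^x\|^2.$$

This gives (11), since

$$|f_k-r_kg_k|^2-|f_k+g_k|^2=-2(1+r_k)(g_k,f_k)-(1-r_k^2)|g_k|^2.$$

If $r_k=0$, then $u_k-u_{k+1}=g_k$ and $v_k-v_{k+1}=g_{k+1}$. So (10) reads

$$(g_k-g_{k+1},g_{k+1})\ge-\theta\|g_k^x\|\,\|g_{k+1}^x\|\ge-\varepsilon|g_k|\,|g_{k+1}|,$$

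which yields both parts of (12). $\square$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $p\ge2$ and $c>c_0$. Let the step-sizes satisfy (4) with $\delta>s_N$, and let one of the following conditions hold.*

*(i) $0\le\rho<\sqrt p$ and*
$$\delta>cs_N+\frac{p^2+\rho}{p-\rho^2}\cdot\frac{\theta^2}{\mu_c}.$$

*(ii) $\rho=\sqrt p$ and $\delta\ge cs_N+\gamma_*$, where $\gamma_*>0$ is a constant depending only on $p,N,\theta,\mu_c$.*

*(iii) $0\le\rho<p$ and, with $\chi=1-\rho^2/p^2$,*
$$\delta\ge\max\{c,1\}s_N+\frac{1100\,p^5H}{\chi^2}.$$

*Then, from every initial point, the sequence generated by Algorithm 1 converges to a point $\mathrm{col}(\mathbf 1_N\otimes x^*,\mathbf z^*,\mathbf 1_N\otimes\lambda^*)$, where $x^*$ is the v-GNE of (1) and $(x^*,\lambda^*)$ satisfies (2). In (i) and (ii), the bound on $\delta$ does not depend on $A$, $b$ or $\Omega$.*

**Proof.** For $j\ge1$, the $j$-th period consists of the indices $k_{j-1}<k\le k_j$. Define

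$$E_j=|u_{k_j+1}-\varpi^*|^2,\qquad\bar g_j=g_{k_j},\qquad G_j=\sum_{k_{j-1}<k\le k_j}|g_k|^2,\qquad\Delta_j=\sum_{k_{j-1}<k\le k_j}D_k.$$

It suffices to prove the following property.

**(P)** *$g_k\to0$, and $\{E_j\}$ converges for every fixed point $\varpi^*$.*

Indeed, $\{u_{k_j+1}\}$ is then bounded, and any of its cluster points is a fixed point by continuity of $T$. Taking that point as $\varpi^*$ gives $E_j\to0$. Since $g_k\to0$, both $u_k$ and $v_k$ converge to $\varpi^*$, and Lemma 1 applies. By (11), property (P) holds whenever $\sum_jG_j<\infty$.

Within the $j$-th period, the subscript $[l]$ stands for $k_{j-1}+l$, where $0\le l\le p$. Thus $g_{[0]}=\bar g_{j-1}$ and $g_{[p]}=\bar g_j$, and

$$v_{[0]}-v_{[l]}=\rho\bar g_{j-1}+g_{[1]}+\dots+g_{[l]}\qquad(1\le l\le p).\tag{13}$$

Summing (11) over the period gives

$$E_j+\Delta_j+\rho D_{k_j}\le E_{j-1}-(1-\varepsilon)G_j+(\rho^2+\rho\varepsilon)|\bar g_j|^2.\tag{14}$$

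By (12), for $1\le l\le p$,

$$|g_{[l]}|^2\ge(1+\varepsilon)^{-2(p-l)}|\bar g_j|^2\ge(1-2(p-l)\varepsilon)|\bar g_j|^2.$$

Since $\sum_l(2l-1)(p-l)\le p^3/3$, it follows that

$$G_j\ge p\big(1-(p-1)\varepsilon\big)|\bar g_j|^2,\qquad W_j:=\sum_{l=1}^p(2l-1)|g_{[l]}|^2\ge p^2(1-p\varepsilon)|\bar g_j|^2.\tag{15}$$

**(i)** Take $\varepsilon=\theta^2/(\mu_c\gamma)$. The hypothesis says that $(p^2+\rho)\varepsilon<p-\rho^2$. Hence $\varepsilon<1/p$, and

$$(1-\varepsilon)\,p\big(1-(p-1)\varepsilon\big)\ge p-p^2\varepsilon>\rho^2+\rho\varepsilon.$$

By (14) and (15), there is $\kappa>0$ such that

$$E_j+\Delta_j+\rho D_{k_j}+\kappa G_j\le E_{j-1}.\tag{16}$$

Thus $\sum_jG_j<\infty$.

**(ii)** Here the plain steps compensate the long step with nothing to spare, so we use the differences of the residuals. In this part, $C$ and $\kappa_1,\kappa_2,\kappa_3$ denote positive constants depending only on $p,N,\theta,\mu_c$, and $C$ may change from line to line. Assume $\gamma\ge1$, and put

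$$Y_j^2=\sum_{l=0}^p\|g_{[l]}^x\|^2,\qquad Z_j^2=\sum_{l=1}^{p-1}|g_{[l]}-g_{[l+1]}|^2,\qquad R_j^2=Z_j^2+|\bar g_j-\bar g_{j-1}|^2.$$

By (12),

$$G_j-p|\bar g_j|^2=\sum_{l=1}^{p-1}l\big(|g_{[l]}|^2-|g_{[l+1]}|^2\big)\ge Z_j^2-CY_j^2.$$

Summing (11) with $\rho^2=p$ therefore gives

$$E_j+\Delta_j+Z_j^2\le E_{j-1}+CY_j^2.\tag{17}$$

Let $w=v_{[0]}-v_{[p]}$. By (13), $w=\rho\bar g_{j-1}+p\bar g_j+h$ with $|h|\le CZ_j$. The first blocks of $w$ and of $u_{[0]}-u_{[p]}=w+\bar g_{j-1}-\bar g_j$ have norm at most $CY_j$. Hence (10) gives $(\bar g_{j-1}-\bar g_j,w)\ge-CY_j^2$. Expanding this product, we get

$$(p+\rho)\big(|\bar g_j|^2-|\bar g_{j-1}|^2\big)+(p-\rho)|\bar g_j-\bar g_{j-1}|^2\le CZ_j|\bar g_j-\bar g_{j-1}|+CY_j^2.$$

Note that $p-\rho>0$. Apply Young's inequality and add a small multiple of the result to (17). With $B_j=E_j+\kappa_1|\bar g_j|^2$, this yields

$$B_j+\Delta_j+\kappa_2R_j^2\le B_{j-1}+CY_j^2.\tag{18}$$

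Next we bound $Y_j^2$ by summation by parts. Put $I_j=\langle\bar g_j^x,f_{k_j}^x\rangle$. Then

$$\langle\bar g_{j-1}^x,w^x\rangle=I_{j-1}-I_j+\langle\bar g_j^x-\bar g_{j-1}^x,f_{k_j}^x\rangle.$$

We have $|g_{[l]}-\bar g_{j-1}|\le CR_j$ for all $l$, and hence $|w-(p+\rho)\bar g_{j-1}|\le CR_j$. Together with (9), this gives

$$(p+\rho)\|\bar g_{j-1}^x\|^2\le I_{j-1}-I_j+C\gamma^{-1/2}R_j\big(\sqrt{\Delta_j}+\|\bar g_{j-1}^x\|\big).$$

Since $p+\rho\ge2$, Young's inequality leads to

$$\|\bar g_{j-1}^x\|^2\le I_{j-1}-I_j+C\gamma^{-1/2}(R_j^2+\Delta_j).$$

Also, $Y_j^2\le2(p+1)\|\bar g_{j-1}^x\|^2+CR_j^2/\gamma$. Using (9) once more to bound $I_j$, we obtain

$$Y_j^2\le2(p+1)(I_{j-1}-I_j)+C\gamma^{-1/2}(R_j^2+\Delta_j),\qquad\pm I_j\le C\gamma^{-1/2}\big(|\bar g_j|^2+\Delta_j\big).\tag{19}$$

Insert (19) into (18), and let $\kappa_3$ be the resulting coefficient of $I_{j-1}-I_j$. Put $U_j=B_j+\kappa_3I_j+\Delta_j/4$. There is $\gamma_*\ge1$, depending only on $p,N,\theta,\mu_c$, such that for $\gamma\ge\gamma_*$ and $j\ge2$,

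$$U_j\ge E_j+\frac{\kappa_1}2|\bar g_j|^2,\qquad U_j+\frac12\Delta_j+\frac{\kappa_2}2R_j^2\le U_{j-1}.$$

Hence $E_j$, $\bar g_j$ and $I_j$ are bounded, and $\sum_j(\Delta_j+R_j^2)<\infty$. By (19), $\sum_jY_j^2<\infty$. Then (17) shows that $\{E_j\}$ converges for every fixed point.

Finally, $R_j\to0$. So for each fixed integer $\ell\ge1$, (13) gives

$$v_{k_j}-v_{k_{j+\ell}}=\ell(p+\rho)\bar g_j+o(1)\qquad(j\to\infty).$$

The sequence $v_{k_j}=u_{k_j+1}+\rho\bar g_j$ is bounded and $\ell$ is arbitrary, so $\bar g_j\to0$. Thus $g_k\to0$, and (P) holds.

**(iii)** For $\rho>\sqrt p$, estimate (14) allows $E_j$ to grow, so we construct a second energy. Take $\varepsilon=\chi^2/(1100p^5)$. The hypothesis gives $M\succeq(H/\varepsilon)I$ and $\gamma\ge H/\varepsilon$. Since $H\ge\theta^2/\mu_c$, this $\varepsilon$ is admissible in Lemma 3. Also, $p\varepsilon\le\chi/2$.

*Step 1: an approximate subgradient inequality.* Let $\xi^*=\mathfrak F\varpi^*+(Q+S)\varpi^*+\hat b$, so that $-\xi^*\in N_{\mathcal C}(\varpi^*)$. For $v\in\mathcal C$ and $f=v-\varpi^*$, define

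$$\varphi(v)=\langle\xi^*,f\rangle+\tfrac12\langle Qf,f\rangle-\langle\Gamma f,f\rangle.$$

The first two terms are non-negative. Hence (9) gives

$$\varphi(v)\ge-\sqrt{\varepsilon D(v)}\,|f|.\tag{20}$$

Put $h=v-v_k$. By (5),

$$(g_k,h)\le\langle\xi^*+(Q+S)f_k+\mathfrak Fu_k-\mathfrak F\varpi^*,h\rangle.$$

We have $\langle Qf_k,h\rangle\le\frac12\langle Qf,f\rangle-\frac12\langle Qf_k,f_k\rangle$, and the skew-symmetric term satisfies the identity

$$\langle Sf_k,h\rangle=\langle\Gamma(f_k+f),h\rangle-\langle\Gamma f,f\rangle+\langle\Gamma f_k,f_k\rangle.$$

Therefore

$$(g_k,h)\le\varphi(v)-\varphi(v_k)+\langle\Gamma f_k+\mathfrak Fv_k-\mathfrak F\varpi^*,h\rangle+\langle\Gamma f,h\rangle+\langle\mathfrak Fu_k-\mathfrak Fv_k,h\rangle.$$

The vectors $\Gamma f_k$ and $\mathfrak Fv_k-\mathfrak F\varpi^*$ are orthogonal. Using (9) and $\|h\|\le\sqrt{\varepsilon/H}\,|h|$, we conclude that

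$$(g_k,v-v_k)\le\varphi(v)-\varphi(v_k)+\Big(\sqrt{\varepsilon D_k}+\sqrt{\varepsilon D(v)}+\varepsilon|g_k|\Big)|v-v_k|.\tag{21}$$

*Step 2: summation over a period.* Let $j\ge2$. For $l=1,\dots,p$, apply (21) at the index $[l]$ twice: with $v=v_{[0]}$ and weight $2$, and with $v=v_{[l-1]}$ and weight $2(l-1)$. These weights come from the classical analysis of the proximal point method for convex functions [14].

The values of $\varphi$ add up to $2p\big(\varphi(v_{[0]})-\varphi(v_{[p]})\big)$. For the left-hand sides, use

$$2(g_{[l]},v_{[0]}-v_{[l]})=|g_{[l]}|^2+|v_{[l]}-v_{[0]}|^2-|u_{[l]}-v_{[0]}|^2,$$

together with $u_{[1]}=v_{[0]}-\rho\bar g_{j-1}$ and $u_{[l]}=v_{[l-1]}$ for $l\ge2$. They add up to

$$W_j+|v_{[p]}-v_{[0]}|^2-\rho^2|\bar g_{j-1}|^2.$$

Put $X^2=\Delta_{j-1}+\Delta_j$ and $Y^2=G_{j-1}+G_j$. By (13) and the Cauchy–Schwarz inequality, $|v_{[0]}-v_{[l]}|\le\sqrt{p^2+p}\,Y$. The error terms therefore add up to at most

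$$2(p^2+p)\sqrt\varepsilon XY+2p\sqrt{p+1}\,\varepsilon Y^2+2(p-1)\big(2\sqrt\varepsilon XY+\varepsilon Y^2\big)\le4p^2\sqrt\varepsilon XY+3p^2\varepsilon Y^2.$$

By (15),

$$\rho^2|\bar g_j|^2\le\frac{1-\chi}{1-\chi/2}W_j\le\Big(1-\frac\chi2\Big)W_j.$$

Define $\Pi_j=2p\,\varphi(v_{k_j})+\rho^2|\bar g_j|^2$. Since $W_j\ge G_j$, we have proved

$$\Pi_j+\frac\chi2G_j\le\Pi_{j-1}+4p^2\sqrt\varepsilon XY+3p^2\varepsilon Y^2.\tag{22}$$

*Step 3: combination of the two energies.* We have $\rho^2+\rho\varepsilon\le p^2(1-\chi/2)\le p^2(1-p\varepsilon)$. So (15) gives $(\rho^2+\rho\varepsilon)|\bar g_j|^2\le pG_j$, and (14) yields

$$E_j+\Delta_j\le E_{j-1}+pG_j.$$

Add $4p/\chi$ times (22) to this inequality. The resulting error term is

$$\frac{16p^3}\chi\sqrt\varepsilon XY+\frac{12p^3}\chi\varepsilon Y^2\le\frac{X^2}4+\frac{268p^6}{\chi^2}\varepsilon Y^2\le\frac{X^2+pY^2}4.$$

Hence $V_j=E_j+\frac{4p}\chi\Pi_j+\frac14(\Delta_j+pG_j)$ satisfies

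$$V_j+\tfrac12(\Delta_j+pG_j)\le V_{j-1}.$$

It remains to bound $V_j$ from below. We have $|f_{k_j}|\le\sqrt{E_j}+\rho|\bar g_j|\le\sqrt{E_j}+\sqrt{pG_j}$ and $8p^2\sqrt\varepsilon/\chi\le1/4$. By (20),

$$\frac{4p}\chi\Pi_j\ge-\frac14\sqrt{\Delta_j}\big(\sqrt{E_j}+\sqrt{pG_j}\big)\ge-\frac{\Delta_j}4-\frac{E_j}8-\frac{pG_j}8.$$

Thus $V_j\ge0$. It follows that $\sum_jG_j<\infty$, and (P) holds. $\square$

**Remark 1.** Let $p=2$. Theorem 1 of [8] is stated for $c>c_{\min}$ and $\delta>1/(2\beta)$, and its proof uses $\delta>1/\beta$. Here $\beta$ is the restricted cocoercivity constant quoted from ([2], Lemma 4), which we take in its original form $\beta\le\min\{\bar\mu/\bar\theta^2,1/(2d^*)\}$. In this bound $\bar\theta=\theta+2cd^*$, and $\bar\mu$ is the smallest eigenvalue of

$$\begin{bmatrix}\mu/N&-(\theta+\theta_0)/(2\sqrt N)\\-(\theta+\theta_0)/(2\sqrt N)&cs_2-\theta\end{bmatrix}.$$

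A Schur complement gives $\bar\mu\le\mu_c/N$. Moreover, $c>c_{\min}$ gives $t:=cs_N/\theta>2$. So $\delta>1/\beta$ implies $\delta>s_N$ and

$$\gamma>\big(N(1+t)^2-t\big)\frac{\theta^2}{\mu_c}\ge(9N-2)\frac{\theta^2}{\mu_c}.$$

With these same step-sizes, condition (i) holds whenever $4+\rho\le(9N-2)(2-\rho^2)$. This covers $\rho\le1.29$ for all $N\ge2$, and $\rho\le1.4$ for $N\ge16$.

The margin itself can also be reduced. If $c\ge2c_0$, then $\theta^2/\mu_c\le cs_N$. For fixed $\rho<\sqrt2$, condition (i) then asks only for $\delta=O(\max\{c,1\}s_N)$, whereas $1/\beta\ge N(cs_N)^2/\mu$.

**Remark 2.** In case (i), summing (16) and using (8) gives, for every $J\ge1$,

$$\min_{k_0<k\le k_J}\|\mathcal Rv_k^x-x^*\|^2\le\frac{E_0}{\mu_c(p+\rho)J}.$$

The numerical constant in (iii) has not been optimized, and we claim no speed-up in that regime.

### 4.2. Alternating Overrelaxed Distributed v-GNE Seeking Algorithm

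For $p=2$, the following is Algorithm 2 of [8].

> **Algorithm 2.** Overrelaxed v-GNE seeking with period $p$.
>
> *Initialization:* as in Algorithm 1.
>
> *Update:* $\tilde\varpi_k=T\varpi_k$.
>
> *Acceleration:* $\varpi_{k+1}=\tilde\varpi_k+(\eta-1)(\tilde\varpi_k-\varpi_k)$ if $p$ divides $k+1$, and $\varpi_{k+1}=\tilde\varpi_k$ otherwise.

**Theorem 2.** *Suppose the hypotheses of Theorem 1 hold with $\rho=\eta-1$. Then its conclusion holds for Algorithm 2. In particular, every $\eta\in[1,1+\sqrt p]$ is admissible with a margin independent of the constraints, and every $\eta\in[1,1+p)$ is admissible with the margin in (iii).*

**Proof.** Algorithm 2 is (6) with $u_k=\varpi_k$, $\rho=\eta-1$ and $k_0=p-1$. The proof of Theorem 1 establishes the convergence of $u_k$ for any $k_0$. $\square$

## 5. Counterexamples

This section shows that neither $\sqrt p$ nor $p$ can be increased. Both examples have two players joined by an edge of weight $1$, and compact polyhedral local sets. They satisfy Assumptions 1–3 with $\mu=\theta=\theta_0=1$.

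**Theorem 3.** *Fix $p\ge2$ and $c>0$, and consider Algorithm 1, or Algorithm 2 with $\eta=1+\rho$.*

*(i) Let $\rho>\sqrt p$, and define $\alpha_*>0$ by $\alpha_*^2=(p+\rho)(1+c)/(\rho^2-p)$. Consider the game*

$$J_i=\tfrac12(x_i-1)^2,\qquad\Omega_i=[-1,1],\qquad A_i=a,\qquad b_i=0\qquad(i=1,2).$$

*For every sufficiently large $\delta$, there is $a\in[\frac12\alpha_*\sqrt\delta,\,2\alpha_*\sqrt\delta]$ such that, with equality in (4), the algorithm fails to converge from some initial point.*

*(ii) Let $\rho>p$. There are a quadratic game satisfying Assumptions 1–3 and a number $\bar\tau>0$ such that, for all positive step-sizes with $\tau_1,\tau_2\le\bar\tau$, the algorithm fails to converge from some initial point.*

**Proof.** (i) The point $\varpi^*$ with $\mathbf x=0$, $\mathbf z=0$ and $\lambda_1=\lambda_2=1/a$ is a fixed point. Consider symmetric states, in which both decisions equal $x$, both estimates equal $y$, $\mathbf z=0$ and $\lambda_i=1/a+\ell$. Near $\varpi^*$ the projections are inactive, and $T$ acts on such states by

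$$x^+=x-\tau\big(x+a\ell+c(x-y)\big),\qquad y^+=y-\tau c(y-x),\qquad\ell^+=\ell+\sigma a(2x^+-x),$$

where $\tau=1/(a+\delta)$ and $\sigma=1/(a+2+\delta)$.

Put $\omega=a\sqrt{\tau\sigma}$. For non-real $s$, the vector $\big(1,\frac{\tau c}{s+\tau c},\frac{\sigma a(1+2s)}s\big)$ is an eigenvector of this linear map with eigenvalue $1+s$, provided that

$$\big(s^2+\tau(1+c)s+\omega^2(1+2s)\big)(s+\tau c)=\tau^2c^2s.$$

Write $a=\alpha\sqrt\delta$ with $\alpha\in[\alpha_*/2,2\alpha_*]$, and put $q=\tau/\omega^2$. As $\delta\to\infty$, we have $\omega\to0$ and $q\to\alpha^{-2}$, uniformly in $\alpha$. With $s=\omega\zeta$, the equation becomes

$$\big(\zeta^2+1+\omega(2+q(1+c))\zeta\big)(\zeta+qc\omega)=q^2c^2\omega^2\zeta.$$

At $\omega=0$, the imaginary unit $\mathrm i$ is a simple root. The implicit function theorem gives a root, continuous in $\alpha$, with

$$s=\mathrm i\omega-\Big(1+\frac{q(1+c)}2\Big)\omega^2+O(\omega^3).$$

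Over one period, the eigenvector is multiplied by $\Lambda=(1+s)^{p-1}(1+(1+\rho)s)$. We have $\Lambda=1+\mathrm i(p+\rho)\omega+O(\omega^2)$, which is not real for large $\delta$, and

$$\Lambda\bar\Lambda=1+\big(\rho^2-p-(p+\rho)(1+c)q\big)\omega^2+O(\omega^3).$$

The coefficient of $\omega^2$ tends to $(\rho^2-p)(1-\alpha_*^2/\alpha^2)$. This is negative at $\alpha=\alpha_*/2$ and positive at $\alpha=2\alpha_*$. Hence, for every large $\delta$, some intermediate $\alpha$ gives $\Lambda\bar\Lambda=1$.

For that $\alpha$, start from $\varpi^*$ plus $t$ times the real part of the eigenvector. If $t>0$ is small, the orbit stays forever in the region where the projections are inactive. The decision at iteration $jp$ is then $t\,\mathrm{Re}\,\Lambda^j$, which does not converge.

(ii) Choose $\psi\in(0,\pi/4)$ with $\kappa:=\cos2\psi>p/\rho$. In $\mathbb R^2$, put

$$e_\pm=(\pm\cos\psi,\sin\psi),\qquad n_\pm=(\pm\sin\psi,-\cos\psi),\qquad h=(0,1/\sin\psi).$$

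Let $\mathcal W$ be the convex cone generated by $e_+$ and $e_-$, and let $\Omega_1$ be the triangle of points of $\mathcal W$ whose second coordinate is at most $1$. Take

$$J_1=\tfrac12\|x_1\|^2+\langle h,x_1\rangle,\qquad J_2=\tfrac12x_2^2,\qquad\Omega_2=[-1,1],\qquad A_i=0,\qquad b_i=1.$$

Initialize every variable except $x_1$ at zero. Only $x_1$ and player 2's estimate of it then move. Write them as $\tau_1X$ and $\tau_1Y$. The map $T$ becomes

$$X^+=P_{\Omega_1/\tau_1}\big(X-h-\tau_1(X+c(X-Y))\big),\qquad Y^+=Y-\tau_2c(Y-X).\tag{23}$$

First consider the limiting map $T_0X=P_{\mathcal W}(X-h)$. On the open set $O_\pm=\{Z:\langle Z,e_\pm\rangle>0,\ \langle Z,n_\pm\rangle>0\}$ we have $P_{\mathcal W}Z=\langle Z,e_\pm\rangle e_\pm$. Moreover,

$$\langle h,e_\pm\rangle=1,\qquad\langle h,n_\pm\rangle<0,\qquad\langle e_+,e_-\rangle=-\kappa,\qquad\langle e_\pm,n_\mp\rangle<0.$$

It follows that

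$$T_0(re_\pm)=(r-1)e_\pm\quad(r>1),\qquad T_0(-re_\pm)=(\kappa r-1)e_\mp\quad(\kappa r>1).$$

Put $r_*=\big(\kappa(1+\rho)-(p-1)\big)/(1+\kappa)$. Since $\kappa\rho>p$, we have $r_*>1$. Fix $0<\epsilon<r_*-1$ and let $\mathcal I=[r_*-\epsilon,r_*+\epsilon]$.

For $r\in\mathcal I$, the long step of (6) with $T_0$ sends $re_\pm$ to $-(1+\rho-r)e_\pm$. The next $p-1$ plain steps lead to $r'e_\mp$, where

$$r'=\kappa(1+\rho-r)-(p-1)=r_*-\kappa(r-r_*).$$

All points projected along these paths lie in compact subsets of $O_+$ or $O_-$. The same is true of the $k_0$ initial plain steps from $(r_*+k_0)e_+$ to $r_*e_+$. Choose $B$ so that all points on these paths, and their images under $T_0$, have norm at most $B-1$.

Now return to (23), with $(1+\rho)\tau_2c\le1$. Each step of (6) replaces $Y$ by a convex combination of $Y$ and $X$. Hence $\|Y\|\le B$ as long as $\|X\|\le B$, and the perturbation inside the projection is then at most $(1+2c)B\tau_1$.

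By nonexpansiveness of the projection, over at most $p$ steps the true path stays within $C\tau_1$ of the limiting path with the same starting point. Here $C$ does not depend on the step-sizes. For small $\tau_1$, induction over these steps shows that $\|X\|\le B$, that the upper side of $\Omega_1/\tau_1$ is inactive, and that the projected points remain in the same sets $O_\pm$.

The last of the $p$ steps is plain. So $re_\pm$ with $r\in\mathcal I$ is sent exactly to a point $r''e_\mp$, and $r''$ differs from $r_*$ by at most $\kappa\epsilon+C\tau_1\le\epsilon$ when $\tau_1$ is small.

Start from $X=(r_*+k_0)e_+$ and $Y=0$. At the indices $k_j$, the vector $X$ then alternates forever between the disjoint compact segments $\mathcal Ie_+$ and $\mathcal Ie_-$. Thus $\{u_k\}$ does not converge, and neither does $\{\varpi_k\}$. $\square$

**Remark 3.** Step-sizes that satisfy (4) for some margin also satisfy it for every smaller margin. So Theorem 3(i) shows that, for $\rho>\sqrt p$, no margin works for all constraint matrices. It also exhibits arbitrarily large $\|\mathbf A\|$ for which the margin $\|\mathbf A\|^2/(4\alpha_*^2)$ fails, which matches the order in Theorem 1(iii). Theorem 3(ii) shows that, for $\rho>p$, even a margin depending on the whole game is insufficient.

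## 6. Conclusions

We have identified two thresholds for the periodically inertial and overrelaxed versions of the iteration (3), for strongly monotone Lipschitz games with affine coupling constraints, a connected undirected graph and $c>c_0$. A margin independent of the constraints exists exactly when $\rho\le\sqrt p$. A margin depending on the constraints exists when $\rho<p$, and need not exist when $\rho>p$.

For the alternating algorithms of [8], this extends the admissible ranges from $\rho<1/2$ and $\eta<3/2$ to $\rho<2$ and $\eta<3$, and neither bound can be raised. We have not decided whether a game-dependent margin always exists at $\rho=p$.
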